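# The price of enumerating scenarios in hierarchy relaxations for robust equilibrium constrained polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The LP, DSOS, SDSOS and SOS hierarchies of Chuong, Yu, Eberhard, Li and Liu impose each robust constraint at every vertex of the uncertainty polytope. We ask what this costs compared with dualizing the constraint over the facets. The facet relaxations are never weaker, and the two constructions agree for all data exactly when the polytope is a simplex. We then quantify the loss for a bilinear model whose uncertainty polytope in $\mathbb R^l$ is centrally symmetric and has at most $F$ facets, where $2l\le F\le 2^l$. The facet LP is exact at level two and has $O(F^2)$ variables. The worst-case level at which the vertex hierarchies come within a factor of two is $\Theta(l\log(F/l))$. This holds for LP, for DSOS and SDSOS of any degree, and for SOS of degree at most a small multiple of $\sqrt{l\log(F/l)}$. For boxes, the worst-case approximation ratio of the same model is $\Theta(1+\sqrt{l/k})$ at every level $k\ge2$, provided in the SOS case that the degree is at most $\sqrt k$.

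**Keywords** Global optimization · Robust optimization · Bounded degree hierarchy · Handelman representation · Approximation ratio

## 1 Introduction

A constraint that is affine in an uncertain vector from a polytope can be made finite in two classical ways [4]. One can impose it at every vertex, or one can introduce a dual variable for every facet. Both describe the same feasible set, but a hierarchy that multiplies constraints together depends on the description.

**Robust equilibrium constrained polynomial programs.** Chuong, Yu, Eberhard, Li and Liu [11] study the problem

$$
\min_{x,y}\Big\{f(x,y)\ \Big|\ f_j(x,y)+\sum_{i=1}^l u_if_{i,j}(x,y)\le0\ \ \forall u\in U,\ \forall j,\quad y\in Z(x),\ \ \langle\Gamma(x,y),z-y\rangle\ge0\ \ \forall z\in Z(x)\Big\}.\tag{REP}
$$

The data are polynomial, $U\subset\mathbb R^l$ is a polytope, and the convex set $Z(x)$ is given by robust constraints of the same kind. Building on [10, 17], they construct four convergent hierarchies. At level $k$, each uses products of at most $k$ constraints. Three of them add a diagonally dominant (DSOS), scaled diagonally dominant (SDSOS) or general sum-of-squares (SOS) term of fixed degree $d$. All four enumerate the vertices of $U$, which number $2^l$ for the box in their electric vehicle application. We ask whether this enumeration affects the *strength* of the relaxations as well as their size, and by how many levels.

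**A robust bilinear model.** Let $U=-U$ be full-dimensional with $F$ facets. Its polar $P:=\{\xi\mid\langle u,\xi\rangle\le1\ \forall u\in U\}$ has $F$ vertices $p_1,\dots,p_F$. For a nonzero $l\times l$ matrix $A$ and a shift $M\in\mathbb R$, write $x=M\mathbf 1+(\xi,\eta)\in\mathbb R^{2l}$ and consider

$$
\min_{x,y}\big\{-\xi^TA\eta\ \big|\ \langle u,\xi\rangle\le1,\ \langle u,\eta\rangle\le1\ \ \forall u\in U,\quad y\ge0,\ \ z-y\ge0\ \ \forall z\ge0\big\}.\tag{BP}
$$

Its value is $-\|A\|$, where $\|A\|:=\max_{\xi,\eta\in P}\xi^TA\eta$. The equilibrium constraint only forces $y=0$, so the model isolates the treatment of uncertainty.

We show that dualizing solves (BP) at level two. With enumeration, the worst-case level needed for a factor of two is $\Theta(l\log(F/l))$ when $2l\le F\le2^l$; in the SOS case the lower bound requires $d\le c\sqrt{l\log(F/l)}$. For a box and fixed $d$, enumeration thus needs $2^{\Theta(l^2)}$ products to approximate a value that a linear program with $O(l^2)$ variables gives exactly.

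The lower bound rests on Proposition 3.4. It says that the moments of a small sphere of dimension about $\sqrt k$, used formally in any larger dimension, remain nonnegative on all products of $k$ linear inequalities valid for the unit ball.

**Earlier work.** Extended formulations are known to strengthen cutting planes [5]. The degree bounds of [14] for products of constraints have constants that depend on the constraints. For bilinear problems, level two is governed by the tensor norm ratios studied in [2], and Hadamard matrices are a standard source of gaps [6]. Higher levels are related to the extendibility hierarchy of [3]. The closest quantitative result we know is the bound $O(k^{-1/2})$ of Zeiss, Koßmann, Schwonnek and Plávala [19], with a constant depending on the convex bodies. We determine the sharp dependence of the required level on the dimension and on $F$. Lower bounds that count inequalities, such as [12], do not reach the present relaxations, which may have exponentially many constraints at level one.

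Our upper bound follows the conditioning method of Brandão and Harrow [7]. Combined with Khintchine's inequality, that method already gives our upper bound for boxes up to a factor $\sqrt{\log l}$. Mixing with an optimal design is borrowed from linear bandits [8], and modified entropies are used to improve logarithmic factors in [15]. Continuing moments in a parameter is in the spirit of Grigoriev's knapsack bound [13].

Section 2 defines the facet relaxations and compares them with those of [11]. Section 3 proves the upper and lower bounds. Section 4 treats boxes, and Section 5 lists what remains open.

## 2 Preliminaries and dual relaxations

We write $|\cdot|$ for the Euclidean norm and $\langle A,D\rangle:=\operatorname{tr}(A^TD)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The polytope $U$ is always full-dimensional, and $d\ge2$ is even.

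We keep the hypotheses of [11, Theorem 3.2]: the feasible set is nonempty and bounded, the constraints generate $\mathbb R[x,y]$, and the sets $Z(x)$ satisfy the Mangasarian–Fromovitz condition. They all hold for (BP).

In [11], the variational inequality is replaced by its Fritz John system with a multiplier $\lambda$ of unit length. This gives a set $X$ of points $(x,y,\lambda)$ that projects onto the feasible set, and a list of polynomials $\widehat G_p,\,1-\widehat G_p$ that are nonnegative on $X$ [11, (3.2)]. We call these polynomials *generators*. With $R>0$ the scaling constant of [11, (3.1)], put

$$s_j(u):=-\frac1R\Big(f_j+\sum_{i=1}^lu_if_{i,j}\Big).$$

The generators coming from the $j$th robust constraint are $s_j(\bar u)$ and $1-s_j(\bar u)$, where $\bar u$ runs over the vertices of $U$.

Let $\mathcal H_k$ be the convex cone generated by products of at most $k$ generators. The four hierarchies of [11] have the values

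$$\operatorname{val}_k(\mathcal C):=\sup\{t\mid f-t\in\mathcal H_k+\mathcal C\},$$

where $\mathcal C$ is one of the cones

$$\{0\}\subset\mathbf{DSOS}_d\subset\mathbf{SDSOS}_d\subset\mathbf{SOS}_d$$

in $\mathbb R[x,y,\lambda]$. The choice $\{0\}$ is the LP hierarchy. The cone $\mathbf{SDSOS}_d$ consists of the sums of squares of polynomials with at most two terms and degree at most $d/2$.

For (BP), every point of $X$ has $y=0$ and $\lambda=(1,1)/\sqrt2$. After these values are substituted, each generator is an affine function of $\xi$ alone or of $\eta$ alone, and it is nonnegative on $P$.

**Definition 2.1** (Facet relaxations) Let $b_i(u)\ge0$, $i=1,\dots,F$, be the facet inequalities of $U$. For each $j$, replace the generators $s_j(\bar u)$ and $1-s_j(\bar u)$ by:

- new variables $\pi_{ji}$ and $\pi'_{ji}$, $i=1,\dots,F$;
- the coefficients of $1,u_1,\dots,u_l$, taken with both signs, in
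$$r_j(u):=s_j(u)-\sum_i\pi_{ji}b_i(u),\qquad r'_j(u):=1-s_j(u)-\sum_i\pi'_{ji}b_i(u).$$

Keep the other generators and the cone $\mathcal C$. Denote the resulting cone of products by $\mathcal H_k^*$ and the resulting value by $\operatorname{val}_k^*(\mathcal C)$.

**Proposition 2.2** (Comparison of relaxations)

(i) *For all $k$ and $\mathcal C$, $\operatorname{val}_k(\mathcal C)\le\operatorname{val}^*_k(\mathcal C)\le\operatorname{val}(\mathrm{REP})$.*

(ii) *For (BP), $\operatorname{val}_2^*(\{0\})=-\|A\|$. This linear program has $O(F^2)$ variables.*

(iii) *If $U$ is a simplex, then $\operatorname{val}_k(\mathcal C)=\operatorname{val}_k^*(\mathcal C)$ for all data. Otherwise some instance with uncertainty set $U$ satisfies $\operatorname{val}_k(\mathbf{SOS}_d)<\operatorname{val}^*_2(\{0\})=\operatorname{val}(\mathrm{REP})$ for all $k$ and $d$.*

*Proof* (i) We have $s_j(\bar u)=\sum_i\pi_{ji}b_i(\bar u)+r_j(\bar u)\in\mathcal H_1^*$, and likewise for $1-s_j(\bar u)$. Hence $\mathcal H_k\subset\mathcal H_k^*$. At a point of $X$, the affine functions $s_j$ and $1-s_j$ are nonnegative on $U$. By Farkas' lemma they are nonnegative combinations of the $b_i$. The point therefore extends to one where all new generators are nonnegative, which gives the second inequality.

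(ii) Let $\varphi$ be a bilinear form on the affine functions of $u$, with $\varphi(b_i,b_{i'})\ge0$ for all $i,i'$. Expanding $s_j=\sum_i\pi_{ji}b_i+r_j$ shows that

$$\varphi(s_1,s_2)\in\mathcal H_2^*,\tag{2.1}$$

since the coefficients of $r_j$ are available with both signs. For (BP), take $b_i=1-\langle u,p_i\rangle$. Then $\|A\|-\xi^TA\eta$ has the form (2.1), with $\varphi(b_i,b_{i'})=R^2(\|A\|-p_i^TAp_{i'})\ge0$. There are $O(F)$ generators.

(iii) For a simplex, the equations $r_j=r_j'=0$ determine $\pi_{ji}$ and $\pi'_{ji}$ as positive multiples of $s_j(\bar u)$ and $1-s_j(\bar u)$, where $\bar u$ is opposite to facet $i$. This substitution maps $\mathcal H_k^*$ into $\mathcal H_k$.

Otherwise, the cone $\mathcal K$ of affine functions nonnegative on $U$ is not simplicial. By [1], the minimal and maximal tensor products of two nonsimplicial proper cones differ. So there is a bilinear form $\varphi\ge0$ on $\mathcal K\times\mathcal K$ that is not a sum of products of two elements of the dual cone $\mathcal K^*$.

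Minimize $\varphi(x^1,x^2)$ subject to the robust constraints $x^1,x^2\in\mathcal K$, the bounds $x^j(u^0)\le1$ for a fixed $u^0\in\operatorname{int}U$, and the equilibrium constraint of (BP). The value is $0$, and $\operatorname{val}_2^*(\{0\})=0$ by (2.1).

Suppose $\operatorname{val}_k(\mathbf{SOS}_d)=0$, and substitute the feasible $(y,\lambda)$ in certificates for $\varphi+t$ with $t\downarrow0$. All terms are nonnegative on a full-dimensional polytope, so their coefficients stay bounded. In the limit, $\varphi$ is the sum of a globally nonnegative polynomial $\sigma$ and a nonnegative combination of products of generators.

Every term vanishes on the faces $x^1=0$ and $x^2=0$. Thus $\sigma$ has no quadratic part, and each nonzero product contains a factor from $\mathcal K^*$ in $x^1$ and another in $x^2$. Taking quadratic parts contradicts the choice of $\varphi$. □

For centrally symmetric $U$ and $k\ge2$, we measure the loss by the worst-case approximation ratio

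$$\rho_k(U,\mathcal C):=\sup\frac{-\operatorname{val}_k(\mathcal C)}{\|A\|}\ \ge1.$$

The supremum is over all $A$, $M$ and admissible $R$ in (BP). Enlarging $\mathcal C$ can only decrease this ratio.

## 3 Bounds for the vertex hierarchy relaxations

Throughout this section $U=-U$ and $\Lambda:=\log(25F/l)$.

### 3.1 Upper bounds by conditioning

**Lemma 3.1** *Let $\|A\|=1$, $\alpha>0$ and $\beta\ge0$. Suppose that for every positive probability vector $\pi\in\mathbb R^F$ and every $l\times l$ matrix $D$ there are $u\in U$ and $\theta\in\mathbb R^l$ such that*

$$|\langle\theta,p_i\rangle|\le\frac1{2\sqrt{1+l\pi_i}},\qquad i=1,\dots,F,\tag{3.1}$$

$$\langle\theta,Du\rangle-\frac32\sum_i\pi_i\sqrt{1+l\pi_i}\,\langle\theta,p_i\rangle^2\ge\alpha\langle A,D\rangle-\beta.\tag{3.2}$$

*Then, for (BP) and $k\ge2$,*
$$-\operatorname{val}_k(\{0\})\le1+\frac1\alpha\Big(\frac\Lambda{k-1}+\beta\Big).$$

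*Proof* **Step 1: a modified entropy.** Put

$$\psi(s):=-2\int_0^s\operatorname{arsinh}\frac1{\sqrt{lt}}\,dt,\qquad\text{so that}\qquad\psi''(s)=\frac1{s\sqrt{1+ls}}.$$

We claim that, for $s>0$, $s'\ge0$ and $|\vartheta|\le1/(2\sqrt{1+ls})$,

$$\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge\vartheta(s'-s)-\tfrac32s\sqrt{1+ls}\,\vartheta^2.\tag{3.3}$$

Let $h(\vartheta)$ be the supremum over $s'$ of $\vartheta(s'-s)$ minus the left side. Then $h(0)=h'(0)=0$. Write $s=1/(l\sinh^2b)$ with $b>0$, so that $\psi'(s)=-2b$ and $\tanh b=(1+ls)^{-1/2}$. The maximizer corresponds to $b'=b-\vartheta/2$, and

$$h''(\vartheta)=\frac{\cosh b'}{l\sinh^3b'}.$$

On $|b'-b|\le\frac14\tanh b$, the logarithmic derivative of this expression in $b'$ is at most $3\coth b'\le4\coth b$ in absolute value. Hence $h''(\vartheta)\le e\,h''(0)\le 3s\sqrt{1+ls}$, which proves (3.3).

For $m\in P$, define

$$\Phi(m):=\min\Big\{\sum_i\psi(\pi_i)\ \Big|\ \pi\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_ip_i=m\Big\}.$$

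Convexity and the inequality $\operatorname{arsinh}t\le\log(3t)$ for $t\ge1$ give

$$0\ge\Phi(m)\ge F\psi(1/F)\ge-\log(9eF/l)\ge-\Lambda.\tag{3.4}$$

If $m\in\operatorname{int}P$, the minimizer $\pi$ is positive, because $\psi'(0+)=-\infty$. The Lagrange conditions then read $\psi'(\pi_i)=\langle\gamma,p_i\rangle+\gamma_0$. Summing (3.3) over $i$ shows that, for all $m'\in P$ and all $\theta$ satisfying (3.1),

$$\Phi(m')-\Phi(m)\ge\langle\gamma+\theta,m'-m\rangle-\frac32\sum_i\pi_i\sqrt{1+l\pi_i}\,\langle\theta,p_i\rangle^2.\tag{3.5}$$

**Step 2: conditioning.** Products of at most $k$ factors $1+\langle u,\xi\rangle$ and $1+\langle u,\eta\rangle$, with $u\in U$, generate a polyhedral subcone of $\mathcal H_k$. By duality, it suffices to bound $L(\xi^TA\eta)$ by the stated multiple of $L(1)$ for every linear functional $L$ that is nonnegative on these products. After adding an arbitrarily small multiple of evaluation at the origin and rescaling, we may assume that $L$ is positive on them and $L(1)=1$.

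Start with $L_0:=L$. For $0\le t\le k-2$, put

$$m_t:=L_t(\xi),\qquad\tilde m_t:=L_t(\eta),\qquad D_t:=L_t(\xi\eta^T)-m_t\tilde m_t^T.$$

Choose $u$ and $\theta$ by the hypothesis, applied to $D_t$ and the minimizer defining $\Phi(m_t)$. Draw a sign $\omega$ with probability $(1+\omega\langle u,\tilde m_t\rangle)/2$, and set

$$L_{t+1}(g):=\frac{L_t\big(g\cdot(1+\omega\langle u,\eta\rangle)\big)}{1+\omega\langle u,\tilde m_t\rangle},\qquad m_{t+1}:=L_{t+1}(\xi).$$

The functional $L_t$ is positive on products of at most $k-t$ factors, so all these means lie in $\operatorname{int}P$. With $\mathbb E_t$ denoting expectation over the new sign,

$$\mathbb E_tL_{t+1}=L_t,\qquad m_{t+1}-m_t=\frac{\omega D_tu}{1+\omega\langle u,\tilde m_t\rangle},\qquad\mathbb E_t[\omega(m_{t+1}-m_t)]=D_tu.$$

Applying (3.5) with $\omega\theta$ in place of $\theta$, and then (3.2), gives

$$\mathbb E_t\Phi(m_{t+1})-\Phi(m_t)\ge\alpha\langle A,D_t\rangle-\beta.$$

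Moreover,
$$\mathbb E\langle A,D_t\rangle=L(\xi^TA\eta)-\mathbb E[m_t^TA\tilde m_t]\ge L(\xi^TA\eta)-1.$$
Summing over $t$ and using (3.4) yields $\Lambda\ge(k-1)\big(\alpha(L(\xi^TA\eta)-1)-\beta\big)$. □

**Theorem 3.2** (Upper bound) *Let $U\subset\mathbb R^l$ be centrally symmetric with $F$ facets, let $k\ge2$, and put $\delta:=6l\Lambda/(k-1)$. Each of the four hierarchies satisfies*

$$\rho_k(U,\mathcal C)\le1+2\max\{\delta,\sqrt\delta\}.$$

*Proof* Let $\|A\|=1$. By the Kiefer–Wolfowitz theorem [16], there is a probability vector $\mu^0$ such that
$$p_i^T\Big(\sum_j\mu^0_jp_jp_j^T\Big)^{-1}p_i\le l\quad\text{for all }i.$$
Given $\pi$, put

$$\mu:=\tfrac12(\pi+\mu^0),\qquad\Sigma:=\sum_j\mu_jp_jp_j^T,\qquad\ell_i:=p_i^T\Sigma^{-1}p_i.$$

Then $\ell_i\le2l$ and $\pi_i\ell_i\le2\mu_i\ell_i\le2$. Consequently,

$$\ell_i(1+l\pi_i)\le4l.\tag{3.6}$$

Let $0<\varepsilon\le1/(6l)$. Draw $j$ according to $\mu$, and take $u:=A^Tp_j$ and $\theta:=\varepsilon\Sigma^{-1}p_j$. We have $u\in U$ because $\|A\|=1$. The bound $|\langle\theta,p_i\rangle|\le\varepsilon\sqrt{\ell_i\ell_j}$ and (3.6) give (3.1). Furthermore,

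$$\mathbb E\langle\theta,Du\rangle=\varepsilon\langle A,D\rangle,\qquad\mathbb E\langle\theta,p_i\rangle^2=\varepsilon^2\ell_i.$$

By (3.6), some $j$ therefore satisfies (3.2) with $\alpha=\varepsilon$ and $\beta=6l\varepsilon^2$. Apply Lemma 3.1 with $\varepsilon=\min\{1,\sqrt\delta\}/(6l)$. □

### 3.2 Lower bounds from spheres of small dimension

Let $G$ be a standard Gaussian vector in $\mathbb R^n$. For a polynomial $g(\zeta)$ on $\mathbb R^n$ with homogeneous components $g_j$, an integer $a\ge1$ and $r\ge0$, define

$$S_{a,r}(g):=\sum_{j\ge0}\frac{r^{2j}}{2^j(a)_j}\,\mathbb E\,g_{2j}(G),\qquad(a)_j:=a(a+1)\cdots(a+j-1).$$

If $n\le2a$, this is the mean of $g$ at the first $n$ coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^{2a}$. We use the same formula for every $n$, although it then need not come from a measure. We first treat products whose normals are spread out.

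**Lemma 3.3** *There are absolute constants $a_0$ and $r_1>0$ with the following property. Let $a\ge a_0$ and $0\le r\le r_1$. Let $v_1,\dots,v_k\in\mathbb R^n$ satisfy $|v_j|\le1$, $k\le a^2$ and $Q:=\sum_jv_jv_j^T\preceq aI$. Then $g:=\prod_j(1+\langle v_j,\zeta\rangle)$ satisfies $S_{a+1,r}(g)>0$.*

*Proof* Assume $r>0$. Put $v:=\sum_jv_j$ and $B:=r^2|v|^2/4$, and define $N>0$ by $N-B/N=a$. Then $N\ge a$ and $N^2\ge B$. Throughout, $r$ is sufficiently small and $N$ is sufficiently large.

**Step 1: a contour integral.** Let $\varrho\in[N/2,2N]$, $w=\varrho e^{\mathrm i\theta}$ and $z=r(2\varrho)^{-1/2}e^{-\mathrm i\theta/2}$. Cauchy's formula for $1/(a+j)!$ gives

$$S_{a+1,r}(g)=\frac{a!}{2\pi}\int_{-\pi}^\pi e^ww^{-a}\,\mathbb E\,g(zG)\,d\theta.$$

Translating the Gaussian gives

$$\mathbb E\,g(zG)=e^{z^2|v|^2/2}\,\Psi(z),\qquad\Psi(z):=\mathbb E\prod_j(1+y_j)e^{-y_j},\qquad y_j:=\langle v_j,zG+z^2v\rangle.$$

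This holds for real $z$, and hence for all $z$ because both sides are entire. Since $z^2|v|^2/2=B/w$,

$$S_{a+1,r}(g)=\frac{a!}{2\pi}\int_{-\pi}^\pi e^{w+B/w}w^{-a}\,\Psi(z)\,d\theta.\tag{3.7}$$

**Step 2: truncation.** In this step $z$ is any point of the larger disc $|z|\le2r/\sqrt N$. There $|z^2v|\le8r$, so

$$\sum_j|y_j|^2\le8r^2G^TQG/N+128r^2N.\tag{3.8}$$

Since $Q\preceq NI$ and $\operatorname{tr}Q\le N^2$,

$$\mathbb E\exp\big(G^TQG/(4N)\big)=\det\big(I-Q/(2N)\big)^{-1/2}\le e^{N/2}.\tag{3.9}$$

Consider the convex set

$$\Omega:=\big\{G\ \big|\ |\langle v_j,G\rangle|\le2\sqrt N\ \ \forall j,\quad G^TQG\le6N^2\big\}.$$

Its complement has probability at most $2N^2e^{-2N}+e^{-N}\le2e^{-N}$. For complex $y$ we have $|(1+y)e^{-y}|\le e^{|y|^2/2}$. By (3.8), (3.9) and Jensen's inequality, $\mathbb E\exp(\sum_j|y_j|^2)\le e^{Cr^2N}$. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $2e^{-N/2+Cr^2N}$ to $|\Psi(z)|$.

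On $\Omega$ we have $|y_j|\le12r\le1/2$ and $\sum_j|y_j|^2\le Cr^2N$. The function $Y:=\sum_j(\log(1+y_j)-y_j)$ is therefore analytic in $z$, and

$$|Y|\le Cr^2N,\qquad|\nabla_GY|=\Big|z\sum_j\frac{y_j}{1+y_j}v_j\Big|\le Cr^2\sqrt N.\tag{3.10}$$

The second estimate uses $Q\preceq NI$.

**Step 3: concentration.** Write $Y_\theta$ for $Y$ along the contour. The contour lies in $|z|\le r/\sqrt N$. By Cauchy's estimates, (3.10) also holds for the first two $\theta$-derivatives of $Y_\theta$.

The function $Y_0$ is real and concave on $\Omega$, and
$$Z:=\mathbb E[e^{Y_0}1_\Omega]\ge\tfrac12e^{-Cr^2N}.$$
Let $\nu$ be the probability measure with density $e^{Y_0}1_\Omega/Z$ relative to the standard Gaussian. A measure with a log-concave density relative to the Gaussian is its image under a $1$-Lipschitz map [9]. Hence Gaussian concentration of Lipschitz functions holds for $\nu$.

The derivative of $Y_\theta$ at $\theta=0$ is purely imaginary. Therefore

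$$\mathbb E_\nu(Y_\theta-Y_0)=\mathrm i\beta\theta+O(r^2N\theta^2),$$

where $\beta$ is real, continuous in $\varrho$, and $|\beta|\le Cr^2N$.

The centered function $W:=Y_\theta-Y_0-\mathbb E_\nu(Y_\theta-Y_0)$ has Lipschitz constant at most $\kappa:=Cr^2\sqrt N|\theta|$ on $\Omega$. Concentration of its real and imaginary parts gives $\mathbb E_\nu|W|^j\le(C\kappa\sqrt j)^j$. As $\mathbb E_\nu W=0$, summing the exponential series gives $|\mathbb E_\nu e^W-1|\le e^{C\kappa^2}-1$. Together with Step 2, this yields

$$\Psi(z)=Z\big[e^{\mathrm i\beta\theta}(1+\epsilon(\theta))+O(e^{-N/4})\big],\qquad|\epsilon(\theta)|\le e^{Cr^2N\theta^2}-1.\tag{3.11}$$

**Step 4: the saddle point.** Put $N_\pm:=\varrho\pm B/\varrho$. As a function of $\varrho$, the difference $N_--a$ vanishes at $N$ and has derivative at least $1$. Since $|\beta|<N/2$, we can choose $\varrho\in[N/2,2N]$ with $N_--a+\beta=0$. Note that $N/2\le N_+\le4N$ and $|N_-|\le N_+$.

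By (3.7) and (3.11), $S_{a+1,r}(g)$ is a positive multiple of

$$\int_{-\pi}^\pi e^{-N_+(1-\cos\theta)}\,e^{\mathrm iN_-(\sin\theta-\theta)}\,(1+\epsilon(\theta))\,d\theta+O(e^{-N/4}).$$

The first factor is at most $e^{-cN\theta^2}$, and its integral is at least $c/\sqrt N$. Replacing the second factor by $1$ costs at most
$$C\int N|\theta|^3e^{-cN\theta^2}d\theta=O(1/N).$$
The term $\epsilon(\theta)$ contributes $O(r^2/\sqrt N)$. The total is positive for small $r$ and large $N$. □

The next result removes the condition on $Q$. The directions in which $Q$ is large are few, so they can be integrated against a true probability measure.

**Proposition 3.4** *There are absolute constants $C_0,r_0>0$ such that the following holds in every dimension $n$. If $g$ is a product of at most $k$ affine functions that are nonnegative on the unit ball, $a\ge C_0\sqrt k$ and $0\le r\le r_0$, then $S_{a,r}(g)\ge0$.*

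*Proof* We may assume $g=\prod_j(1+\langle v_j,\zeta\rangle)$ with $|v_j|\le1$. Put $r_0:=\min\{r_1,1\}/2$ and $b:=\lceil\sqrt k\rceil$. Adding unused variables, assume $n>2b$. Let $E$ be spanned by eigenvectors of $Q=\sum_jv_jv_j^T$ for its $2b$ largest eigenvalues. Since $\operatorname{tr}Q\le k$, we have $Q\preceq\sqrt kI$ on $E^\perp$.

Let $\omega\in E\cong\mathbb R^{2b}$ consist of the first $2b$ coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^{2a}$. Put $r':=\sqrt{r^2-|\omega|^2}$. Then

$$S_{a,r}(g)=\mathbb E_\omega\,S_{a-b,r'}\big(g(\omega+\cdot)|_{E^\perp}\big).\tag{3.12}$$

Indeed, a power of a linear form depends only on $E$ and one further coordinate. For such a polynomial, (3.12) is ordinary conditioning on the sphere, and these powers span all polynomials.

For $\zeta\in E^\perp$,

$$g(\omega+\zeta)=g(\omega)\prod_j(1+\langle v_j',2\zeta\rangle),\qquad v'_j:=\frac{\operatorname{proj}_{E^\perp}v_j}{2(1+\langle v_j,\omega\rangle)}.$$

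Since $|\omega|\le1/2$, we have $g(\omega)>0$, $|v_j'|\le1$ and $\sum_jv_j'v_j'^T\preceq\sqrt kI$. For large $C_0$, also $a-b-1\ge\max\{a_0,\sqrt k\}$. Lemma 3.3, applied with radius $2r'$, shows that the integrand in (3.12) is positive. □

Averaging over the radius takes care of the SOS term.

**Lemma 3.5** *For integers $n,k\ge1$ and $d'\ge2$, there is a linear functional $L$ on the polynomials on $\mathbb R^n$ with*

$$L(1)=1,\qquad L(|\zeta|^2)\ge\frac{cn}{\sqrt k+d'},$$

*that is nonnegative on the products in Proposition 3.4 and on all nonnegative polynomials of degree at most $d'$.*

*Proof* Put $a:=\lceil C_0\sqrt k\rceil$, $T:=C_1(a+d')$ and $\tau:=r_0^2/T$. Let $t$ be uniform on $[0,1]$, and let $V$ be an independent $\chi^2_{2a}$ variable. Define

$$L'(g):=\mathbb E\big[S_{a,t\sqrt{\tau V}}(g)\,1_{\{V\le T\}}\big]=\sum_j\mathbb P(\chi^2_{2a+2j}\le T)\,\frac{\tau^j\,\mathbb E\,g_{2j}(G)}{2j+1}.$$

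By Proposition 3.4, $L'$ is nonnegative on the products.

Let $g\ge0$ have degree at most $d'$, and put $h(t):=\mathbb E\,g(t\sqrt\tau G)\ge0$. The $i$th shifted Legendre polynomial is bounded by $1$ on $[0,1]$, and its coefficients have absolute sum at most $6^i$. Expanding $h$ in this basis shows that the monomial coefficients of $h$ have absolute sum at most $24^{d'}\int_0^1h$. For a large absolute constant $C_1$ and $j\le d'/2$,

$$\mathbb P(\chi^2_{2a+2j}>T)\le2^{a+j}e^{-T/4}\le\tfrac12\,24^{-d'}.$$

Hence $L'(g)\ge\frac12\int_0^1h\ge0$. In particular, $\frac12\le L'(1)\le1$ and $L'(|\zeta|^2)\ge\tau n/6$. Take $L:=L'/L'(1)$. □

**Theorem 3.6** (Lower bound) *Let $2l\le F\le2^l$. There is a centrally symmetric polytope $U\subset\mathbb R^l$ with at most $F$ facets, equal to $[-1,1]^l$ when $F=2l$, such that for all $k\ge2$ and all $d$,*

$$\rho_k(U,\mathbf{SOS}_d)\ge\frac{c\sqrt{l\Lambda}}{\sqrt k+\min\{d,k\}},\tag{3.13}$$

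$$\rho_k(U,\{0\})\ge\rho_k(U,\mathbf{DSOS}_d)\ge\rho_k(U,\mathbf{SDSOS}_d)\ge c\sqrt{l\Lambda/k}.\tag{3.14}$$

*The SOS and LP bounds hold already with $M=0$. For the DSOS and SDSOS bounds, $M$ is chosen depending on $U$, $k$ and $d$.*

*Proof* Put $q:=\max\{1,\lfloor\log_5(F/(2l))\rfloor\}$ and $h:=\lfloor l/q\rfloor$. Then $c\Lambda\le q\le l$ and $hq\ge l/2$.

If $q=1$, let $U_0:=[-1,1]$. Otherwise, take a $\frac12$-net of the unit sphere in $\mathbb R^q$ with at most $5^q$ points, and define $U_0$ by $|\langle u,v\rangle|\le\frac12$ for all $v$ in the net. In both cases $U_0$ lies between the balls of radii $\frac12$ and $1$. The polytope

$$U:=U_0^h\times[-1,1]^{l-hq}$$

has at most $F$ facets.

Write $\xi_1,\dots,\xi_h\in\mathbb R^q$ for the first $h$ blocks of $\xi$. Every $\xi\in P$ satisfies $\sum_i|\xi_i|\le2$. Conversely, $\xi\in P$ if $\sum_i|\xi_i|\le1$ and the remaining coordinates vanish.

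Let $O$ be the $h\times h$ Hartley matrix,

$$O_{ij}:=h^{-1/2}\big(\cos(2\pi ij/h)+\sin(2\pi ij/h)\big).$$

It is orthogonal, and $|O_{ij}|\le\sqrt{2/h}$. Put $A:=\sqrt h\,O\otimes I_q$, padded with zeros. Then $\|A\|\le4\sqrt2$.

For $\zeta\in\mathbb R^{hq}$, substitute

$$\xi=h^{-1/2}(O\otimes I_q)\zeta,\qquad\eta=h^{-1/2}\zeta,\qquad y=0,\qquad\lambda=(1,1)/\sqrt2,$$

again padding with zeros. This maps the unit ball into $X$, so every generator becomes an affine function that is nonnegative on the ball. Also $\xi^TA\eta=|\zeta|^2/\sqrt h$.

In an identity $f-t=g+\sigma$ with $g\in\mathcal H_k$ and $\sigma\in\mathbf{SOS}_d$, the substituted $\sigma$ has degree at most $d':=\min\{d,k\}$. Applying the functional of Lemma 3.5 gives

$$-t\ge\frac{L(|\zeta|^2)}{\sqrt h}\ge\frac{cq\sqrt h}{\sqrt k+d'}\ge\frac{c\sqrt{l\Lambda}}{\sqrt k+d'}.$$

This proves (3.13). With $d'=2$ it also proves the LP bound.

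For SDSOS, take $d'=2$ and regard $L$ as a functional on $\mathbb R[\xi,\eta]$ through the substitution. Let $\tilde L$ be the average of $L$ and the uniform probability measure on $P\times P$. Then $\tilde L$ is nonnegative on $\mathcal H_k$ once $(y,\lambda)$ is substituted. It is positive on squares of nonzero affine functions, and $\tilde L(\xi^TA\eta)=\frac12L(\xi^TA\eta)$.

Let $x^\alpha$ and $x^\beta$ be distinct monomials in $x=M\mathbf 1+(\xi,\eta)$. As $M\to\infty$, coefficientwise in $(\xi,\eta)$,

$$M^{-|\alpha|}x^\alpha\to1,\qquad M\big(M^{-|\alpha|}x^\alpha-M^{-|\beta|}x^\beta\big)\to\langle\alpha-\beta,(\xi,\eta)\rangle\ne0,$$

where $|\alpha|$ denotes the degree. Thus $g\mapsto\tilde L(g^2)$ is positive definite on the span of $x^\alpha$ and $x^\beta$ for large $M$. Only finitely many pairs have degree at most $d/2$. Hence $\tilde L$ is nonnegative on $\mathbf{SDSOS}_d$ for large $M$, and (3.14) follows. □

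Theorems 3.2 and 3.6 together answer our question for (BP).

**Corollary 3.7** (The price of enumeration) *Let $2l\le F\le2^l$. Let $k^*$ be the least level at which $\rho_k(U,\mathcal C)\le2$ for every centrally symmetric polytope $U\subset\mathbb R^l$ with at most $F$ facets. Then*

$$c\,l\log(25F/l)\le k^*\le2+24\,l\log(25F/l).$$

*This holds for the LP hierarchy, for the DSOS and SDSOS hierarchies of every degree, and for the SOS hierarchy with $d\le c\sqrt{l\Lambda}$. For the SOS hierarchy of arbitrary degree, the upper bound holds and $k^*\ge c\sqrt{l\Lambda}$.*

**Remark 3.8** Theorems 3.2 and 3.6 also hold when the uncertainty sits inside the equilibrium constraint. Make $M\mathbf 1+(\xi,\eta)$ the equilibrium variable, let the two robust constraints define $Z(x)$, take $\Gamma=0$, and let $x\in[0,1]$ be a dummy variable. The upper bound uses the same generators. For the lower bound, substitute $x=0$ and $\lambda=(1,0,\dots,0)$.

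## 4 Applications to box uncertainty and electric vehicle charging

For boxes, the approximation ratio can be determined at every level.

**Theorem 4.1** (Box uncertainty) *Let $U=[-1,1]^l$ and $k\ge2$. For the LP hierarchy, the DSOS and SDSOS hierarchies of every degree, and the SOS hierarchy with $d\le\sqrt k$,*

$$\max\Big\{1,\ c\sqrt{l/k}\Big\}\le\rho_k(U,\mathcal C)\le1+18\sqrt{l/(k-1)}.$$

*Proof* The lower bound follows from Theorem 3.6 with $F=2l$.

For the upper bound, the vertices of $P$ are $\pm e_i$, and $\|A\|=1$ means $\max_{i,j}|A_{ij}|=1$. Given weights $\pi_i^\pm$ on these vertices, put $w_i:=1+l(\pi_i^++\pi_i^-)$, so that $\sum_iw_i=2l$.

For independent uniform signs $\omega_i$, Khintchine's inequality [18] states that $\mathbb E|\sum_i\omega_it_i|\ge|t|/\sqrt2$. With the Cauchy–Schwarz inequality, it gives

$$\mathbb E\max_{u\in U}\sum_i\frac{\omega_i(Du)_i}{\sqrt{w_i}}\ge\frac1{\sqrt2}\sum_j\Big(\sum_i\frac{D_{ij}^2}{w_i}\Big)^{1/2}\ge\frac{\sum_{i,j}|D_{ij}|}{2\sqrt l}\ge\frac{\langle A,D\rangle}{2\sqrt l}.$$

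Fix $\omega$ and $u$ attaining at least this value, and put $\theta_i:=\varepsilon\omega_i/\sqrt{w_i}$ with $0<\varepsilon\le\frac12$. Then (3.1) and (3.2) hold with $\alpha=\varepsilon/(2\sqrt l)$ and $\beta=\frac32\varepsilon^2$. Apply Lemma 3.1 with $\Lambda=\log50$ and $\varepsilon=1/(2\sqrt{k-1})$. □

**The charging model.** In the scheduling problem of [11, Section 4], the uncertain supplies over $\mathcal T$ time slots range over a box, but each constraint involves at most one coordinate $u_t$. The equations $r_j=r_j'=0$ can then be solved using only the two facets that bound this coordinate. As in Proposition 2.2(iii), the vertex and facet relaxations have equal values. In that model, the $2^{\mathcal T}$ vertices only repeat constraints.

The situation changes when constraints aggregate the uncertain supplies over all slots, as those of (BP) do with $l=\mathcal T$. By Theorem 3.6, for fixed $d$ the vertex hierarchies can then need a level proportional to $\mathcal T$ to reach a factor of two. That level has $2^{\Theta(\mathcal T^2)}$ products, while the facet LP is exact with $O(\mathcal T^2)$ variables.

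## 5 Conclusions and outlook

Dualizing the robust constraints never weakens the hierarchies of [11]. For every uncertainty polytope other than a simplex, it strengthens them on some instance. For the symmetric bilinear model with $2l\le F\le2^l$, enumeration costs $\Theta(l\log(F/l))$ levels in the worst case. No DSOS or SDSOS term removes this cost, and an SOS term can do so only if its degree is at least of order $\sqrt{l\log(F/l)}$.

Our upper bounds concern (BP) with symmetric uncertainty, rather than general instances of (REP). We have not determined the exact level for SOS terms of larger degree, or the ratio at every level for general $F$. We have also left the multipliers of the variational inequality unchanged. They too are indexed by scenarios, and the effect of aggregating them remains open.
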